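\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\alg}{\textsc{Survey Assignment}\xspace}
\newcommand{\etspa}{\textsc{ETSP Assignment}\xspace}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Order-optimal time and travel for target assignment\\ in sparse robotic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $n$ robots with unit speed and communication range $r$ must occupy $n$ known targets in a cube of side $\ell$, in fixed dimension $d\geq2$. In sparse environments, $\ell\geq rn^{1/d}$, the algorithm of Smith and Bullo takes time $O(n^{(d-1)/d}\ell)$. Let $W$ be the cost of an optimal assignment, which the robots do not know, and let $L=\min\{\ell,W\}$. We assume that the robots share a clock and move less than $r$ between communication rounds. We give a deterministic algorithm with short messages whose total travel is $W+O(n^{(d-1)/d}L)$ from every initial configuration. In sparse environments one version of it finishes in time $O(L+r)$. A second version never vacates an occupied target and finishes in time $O(n^{(d-1)/d}L+r)$. In such environments the factor $n^{(d-1)/d}$ can be replaced by $(1+L/r)^{d-1}$ when that is smaller. With this refinement, and for $n$ and $L/r$ above a constant, we prove matching worst-case lower bounds. They hold even for randomized algorithms with unbounded messages.
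\end{abstract}

\section{Introduction}

Suppose that $n$ mobile agents must occupy $n$ targets in the cube $[0,\ell]^d$, one agent to a target. All agents have a map of the targets and move at speed at most $v$. They do not know where the other agents are, and can exchange messages only over distance $r$. This situation arises when a formation is deployed, and again whenever it must be restored after a disturbance. In the second case most agents may already be in place, and one would like the effort to reflect the size of the disturbance.

What could a central planner achieve? It would compute a minimum-cost matching \cite{Kuhn}, and the agents would travel a total distance $W$ in time $O(L/v)$, where $L:=\min\{\ell,W\}$. We ask how much of this performance survives under limited communication.

Smith and Bullo \cite{SB07} posed the distributed problem. Their \etspa algorithm, in which agents search along a common tour of the targets, takes time $O(n^{(d-1)/d}\ell+n)$ for fixed $r$ and $v$. They proved this optimal in the class of assignment-based algorithms when $\ell\geq(1+\epsilon)rn^{1/d}$. In \cite{SB09} they extended the planar lower bound to deterministic \emph{monotonic} algorithms, which never vacate an occupied target, and gave a grid algorithm for dense environments. These worst-case bounds do not improve when $W$ is small. Without monotonicity, all agents can simply meet at one point (see \cite{Bai} for a related use of rendezvous). This takes time $O(\ell/v)$, but it can take that long, and cost travel of order $n\ell$, even if $W=0$.

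Total travel was studied by Yu, Chung and Voulgaris \cite{YCV}. Their hierarchical strategies come within a constant factor of the optimum in expectation, for randomly placed agents and targets. For worst-case inputs, the closest results concern online matching, where the optimal deterministic ratio for $d\geq2$ is $\Theta(n^{(d-1)/d})$ \cite{NR,DR}. There a central algorithm sees all previous requests at no cost, whereas here information is paid for by motion.

In this paper we determine the worst-case time and travel as functions of $n$, $\ell$, $r$ and $W$, for $d\geq2$ and $\ell\geq rn^{1/d}$. We use the model of \cite{SB07}, and assume in addition that the agents know its parameters and share a clock. Let
\[
\mu:=\min\{n^{1/d},L/r\}^{d-1}.
\]
When $n$ and $L/r$ exceed a constant, the optimal orders are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Time, all algorithms & $\Theta(L/v)$\\
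Time, monotonic algorithms & $\Theta(\mu L/v)$\\
Total travel, either class & $W+\Theta(\mu L)$\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} presents the \alg algorithm, whose two versions attain the two time bounds, each together with the travel bound (Theorems~\ref{thm:time} and~\ref{thm:travel}). Thus $\ell$ is replaced by $\min\{\ell,W\}$ in the bound of \cite{SB07}, and the factor $n^{(d-1)/d}$ disappears from the time if targets may be vacated. Moreover, the distance that \cite{SB07} allows a single agent now bounds the excess travel of the whole group.

We borrow several tools. Hierarchies of cells appear in \cite{YCV}. Our local costs are boundary functionals of the kind used in \cite{Yukich}. The growing and merging of balls follows Jerrard \cite{Jerrard} and Sandier \cite{Sandier}. Keeping the set of occupied targets optimal is the idea of the permutation algorithm \cite{KP,KMV}. Recruiting resting agents comes from the freeze-tag problem \cite{Arkin}, and the aim of a repair time governed by the size of the fault comes from \cite{Kutten}.

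\section{Background}

\subsection{Notation}
The dimension $d\geq2$ is fixed, and $\theta:=(d-1)/d$. The letter $C$, and the constants in $O$, $\Omega$ and $\Theta$, depend only on $d$. Sets of agent positions are counted with multiplicity. All ties are broken by a fixed rule.

\subsection{The assignment problem and its local costs}
Let $A$ and $Y$ be finite sets of agent and target positions. A \emph{matching} $M$ is a set of disjoint agent--target pairs, and its cost $\|M\|$ is the sum of their lengths. If $|A|=|Y|$, then $W(A,Y)$ is the least cost of a complete matching.

\begin{lemma}[Completing a matching]\label{lem:complete}
If $|A|=|Y|$, the points left uncovered by a matching $M$ have a complete matching of cost at most $W(A,Y)+\|M\|$.
\end{lemma}
\begin{proof}
The symmetric difference of $M$ and an optimal complete matching contains disjoint paths that pair the uncovered agents with the uncovered targets. Match the two ends of each path.
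\end{proof}

For a bounded set $K$ write $\partial_K(x):=\dist(x,\R^d\setminus K)$, and define
\[
g_{A,Y}(K):=\min_M\Big(\|M\|+\sum_{x\in A\cap K\text{ uncovered}}\partial_K(x)\Big),
\]
where $M$ ranges over matchings between $A\cap K$ and $Y\cap K$. Define $G_{A,Y}(K)$ in the same way, but with the uncovered points of $Y\cap K$ also included in the sum.

\begin{lemma}[Local costs]\label{lem:local}
The following hold.
\begin{enumerate}
\item If $K_1,\dots,K_m$ are disjoint subsets of $K$, then $\sum_i g_{A,Y}(K_i)\leq g_{A,Y}(K)$, and likewise for $G$.
\item If $A'\subseteq A$, then $g_{A',Y}\leq g_{A,Y}\leq G_{A,Y}$. If $|A|=|Y|$, then $G_{A,Y}\leq W(A,Y)$.
\item If $\phi$ is $1$-Lipschitz and vanishes outside $K$, then $|\sum_A\phi-\sum_Y\phi|\leq G_{A,Y}(K)$.
\item A closed ball and its interior have the same value of $g_{A,Y}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take a minimizer for $K$ and keep the pairs that lie within a single $K_i$. Consider a discarded pair with ends $x\in K_i$ and $y\notin K_i$. Then $\partial_{K_i}(x)\leq\|x-y\|$. If also $y\in K_j$, then $\partial_{K_i}(x)+\partial_{K_j}(y)\leq\|x-y\|$, because $K_i$ and $K_j$ are disjoint. So each discarded pair pays for the new charges at its ends.

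The same argument, applied to an optimal complete matching, gives $G\leq W$. Deleting an agent together with its pair does not increase the expression defining $g$, and $g\leq G$ is immediate. This proves (ii).

For (iii), a pair contributes at most its length, and an uncovered point $x$ at most $\partial_K(x)$. For (iv), use (i) and note that agents on the sphere can be left uncovered at no charge.
\end{proof}

\subsection{The Euclidean traveling salesperson problem}
Any $m\geq1$ points in a cube of side $s$ have a tour of length at most $\Lambda=Cm^\theta s$ \cite{Few}. We need to share such a tour among several agents.

\begin{lemma}[Splitting a tour]\label{lem:split}
For each integer $u\geq1$, the points can be divided among $u$ paths, each of length $O(m^\theta s/u)$ and with at most $1+2m/u$ points.
\end{lemma}
\begin{proof}
Number the points $0,\dots,m-1$ along the tour, and let $\lambda_i$ be the arc length up to point $i$. Divide $[0,2)$ into $u$ equal intervals, and group the points by the interval containing $i/m+\lambda_i/\Lambda$.
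\end{proof}

\section{Problem formulation}\label{sec:model}

There are $n$ agents and a set $\Q$ of $n$ distinct targets in $\env=[0,\ell]^d$. The agents are points that move at speed at most $v$. They have distinct identifiers (UIDs) of $O(\log n)$ bits and do not know which UIDs are in use. Each agent knows $\Q$ and its own position.

Communication takes place in rounds. The wait for the first round, and between consecutive rounds, is at most $t_{max}<r/v$. In a round each agent broadcasts one message and receives the messages of all agents within distance $r$. A message has $O(1)$ fields. A field is an integer of $O(\log n)$ bits, or a single coordinate, length or time; the messages of \cite{SB07} likewise carry a distance. Local computation is not charged. Beyond the assumptions of \cite{SB07}, we require that the agents know $\ell$, $r$, $v$, $t_{max}$ and the time elapsed since the start.

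An algorithm solves the \emph{target assignment problem} if, from every initial configuration, the agents eventually remain at distinct targets forever. The first time from which they do so is the \emph{completion time} $T$. The \emph{travel} $D$ is the sum of the lengths of their paths. An algorithm is \emph{monotonic} if a target that holds an agent at some time holds one at all later times.

Let $W$ be the optimal matching cost between the initial positions and $\Q$, and let $L:=\min\{\ell,W\}$. Our bounds are expressed through
\begin{gather*}
\sigma:=\frac{\min\{r,\ell n^{-1/d}\}}{4\sqrt d},\qquad
\kappa:=1+\frac{v\,t_{max}}{\sigma},\\
\Psi(s):=s\,\min\{n^{1/d},1+s/\sigma\}^{d-1}.
\end{gather*}
Note that $s\leq\Psi(s)\leq n^\theta s$, that $\Psi(\ell)=n^\theta\ell\geq n\sigma$, and that $a\Psi(s)\leq\Psi(as)\leq a^d\Psi(s)$ for $a\geq1$. The environment is \emph{sparse} if $\ell\geq rn^{1/d}$. In that case $\sigma\in\Theta(r)$ and $\kappa\in O(1)$.

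\section{Lower bound analysis}\label{sec:lower}

As in \cite{SB07}, we hide one vacancy in a lattice. The argument must now allow every agent to move.

\begin{theorem}[Lower bounds on time and travel]\label{thm:lower}
There is a constant $C_0$ with the following property. Let $\ell\geq rn^{1/d}$, $n\geq C_0$ and $w\geq C_0r$, and put $L_w:=\min\{\ell,w\}$. There is a target set such that, for every algorithm solving the problem, each statement below holds for some initial configuration with $W\leq w$:
\begin{enumerate}
\item $T\in\Omega(L_w/v)$;
\item $\mathbb E[D]-W\in\Omega(\Psi(L_w))$;
\item $\mathbb E[T]\in\Omega(\Psi(L_w)/v)$, if the algorithm is monotonic.
\end{enumerate}
The algorithm may use unbounded messages, and may be randomized provided it succeeds almost surely.
\end{theorem}
\begin{proof}
Let
\[
p:=\Big\lfloor\min\Big\{n^{1/d},\frac{L_w}{10\sqrt d\,r}\Big\}\Big\rfloor,\qquad
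a:=\frac{L_w}{2\sqrt d\,p}\geq5r.
\]
We can make $p$ exceed any given constant by the choice of $C_0$. Put $m=p^d$ targets $q_1,\dots,q_m$ on $\{a,2a,\dots,pa\}^d$, and the other targets in $[0,r]^d$.

For (i), put $n-1$ agents on distinct targets and the last at $(L_w/\sqrt d)(1,\dots,1)$. Its distance to every target is between $L_w/2$ and $L_w$.

For (ii) and (iii), consider a reference execution with $n+1$ agents: one on every target, and a spare in $[0,r]^d\setminus\Q$. If the algorithm prescribes no action after some history, the agent stays still. \emph{Configuration $i$} is obtained by deleting the agent on $q_i$, which we call agent $i$. It is a valid input with $W\leq L_w/2$.

Fix the communication schedule and the random choices of all agents. The open balls $U_i$ of radius $a/2$ about the $q_i$ are disjoint, and $U_i$ initially contains only agent $i$. Let $\tau_i$ be the first time in the reference execution at which the total distance traveled inside $U_i$ reaches $a/8$.

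Up to time $\tau_i$, agent $i$ is within $a/8$ of $q_i$, and all other agents are at least $3a/8$ from $q_i$. Since $a/4>r$, agent $i$ communicates with nobody. Hence, up to time $\tau_i$, the agents of configuration $i$ move exactly as in the reference execution, and $q_i$ stays vacant. So $\tau_i\leq T<\infty$ in that configuration.

Renumber so that $\tau_1\leq\dots\leq\tau_m$. By time $\tau_i$, distance at least $a/8$ has been traveled in each of $U_1,\dots,U_{i-1}$, none of it by agent $i$. Thus $D\geq(i-1)a/8$ in configuration $i$, and the average of $D$ over the $m$ configurations is at least $(m-1)a/16$. Taking expectations, some configuration has
\[
\mathbb E[D]\geq(m-1)a/16\in\Omega(p^{d-1}L_w)=\Omega(\Psi(L_w)).
\]
For large $p$ we have $(m-1)a/16\geq L_w\geq2W$, which gives (ii).

If the algorithm is monotonic, at least $n-1$ agents lie in $\Q$ at every time. A Lipschitz path has zero velocity at almost every time that it spends in a finite set. Hence $D\leq vT$, which gives (iii).
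\end{proof}

\section{The \alg Algorithm}\label{sec:alg}

The algorithm works at increasing scales $s$. Agents without a target form groups, and each group examines its surroundings. If the local cost is at most $s$, the group can take nearby vacancies at a cost $O(s)$. Otherwise it has evidence that $W\in\Omega(s)$, and this pays for passing to the next scale. In the \emph{solo} version the leader of a group explores alone. In the \emph{team} version it recruits agents from their targets.

In the descriptions and proofs we take $v=1$, so the wait for a round is at most $\kappa\sigma$. An agent \emph{parks} when it adopts a target, and a target that no agent has adopted is \emph{vacant}. Trips avoid all targets other than their endpoints. Since $d\geq2$, this can be done while lengthening each trip by a factor at most $1+1/n$. As $W/n\in O(L)$, no bound is affected, and we ignore these detours.

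\paragraph*{Initialization}
On each initially occupied target, the agent with the least UID parks. Then, for each $z\in\{0,2\sigma\}^d$ in turn, consider the grid of half-open cubes of side $4\sigma$ shifted by $z$. These cubes have diameter at most $r$. Every agent announces its UID, its position, and whether it is parked. In each cube $K$, the unparked agents compute the same minimizer of $g_{A,Y}(K)$, where $A$ denotes the unparked agents and $Y$ the vacant targets. The matched agents move to their targets and park. All this takes time $O(\kappa\sigma)$.

The agents still unparked are the \emph{movers}. Their initial positions form the set $P$ of \emph{origins}. The targets still vacant form the set $H$ of \emph{holes}. The sets $P$ and $H$ stay fixed from now on, even when holes are filled. A mover is \emph{free} until it parks. We write $g_A:=g_{A,H}$, $G:=G_{P,H}$, and
\[
\Phi(K):=G(K)+\sigma|P\cap K|+\sigma|H\cap K|.
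\]
Like $G$, the function $\Phi$ satisfies Lemma~\ref{lem:local}(i).

\paragraph*{Cells}
Let $b:=1000$ and $s_j:=b^j\sigma$. The \emph{cells} of level $j\geq0$ are the cubes $s_j(z+[0,1)^d)$ with $z\in\mathbb Z^d$. A cell of positive level has $b^d$ children. Let $J\geq1$ be least with $s_J>\ell$. The cell $[0,s_J)^d$ is the \emph{root}, and $s_J\leq b\ell$. Each cell that meets $\env$ has a \emph{post}, an agreed point of $\env\setminus\Q$ within distance $\sigma$ of the cell. Other cells are never visited.

For a cell $c$, let $c^{(t)}$ be the cube formed by the $(2t+1)^d$ cells of the same level centered on $c$. The \emph{color} of a cell is its index $z$ modulo $19$. Distinct cells of equal level and color have disjoint cubes $c^{(9)}$.

Put $\psi(m,s):=\min\{m^\theta s,\,s^d/\sigma^{d-1}\}$, so that $\psi(n,s)\leq\Psi(s)$. For $m,s>0$ we have
\begin{equation}\label{eq:sum}
\sum_{j\geq0}s_j\min\{m,(s/s_j)^d\}\in O(\psi(m,s)).
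\end{equation}
Indeed, splitting at $s_j=sm^{-1/d}$ gives two geometric series with sum $O(m^\theta s)$. Using the second term of the minimum throughout gives the other bound.

\paragraph*{Phases}
There are phases $j=0,\dots,J$. A cell of level $j$ is \emph{active} if, at the start of phase $j$, it contains the origin of a free mover. These movers are its \emph{group}. During phase $j<J$, every active cell either \emph{settles}, meaning that its whole group parks, or is \emph{promoted}, meaning that its whole group remains free.

Phase $0$ begins with each group going to the post of its cell, where the least UID becomes \emph{leader}. Phase $j\geq1$ begins with the leaders of the promoted cells of level $j-1$ going to the posts of their parents. There they announce the sizes of their groups. The one with the largest group becomes leader of the parent, and the others wait at that post.

Phase $j<J$ has one time slot for this gathering, and then one slot for each color. Each slot lasts $C\kappa\Psi(s_j)$ in the solo version and $C\kappa s_j$ in the team version. In the slot of its color, an active cell runs the following procedure.

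\begin{center}
\fbox{\parbox{.94\linewidth}{\small
\textbf{Decision for an active cell $c$ of side $s=s_j$, $j<J$.}

\smallskip
1: If $c$ has more than $b^d/2$ promoted children, promote $c$ and stop.

\smallskip
2: Visit the posts of the level-$j$ cells in $c^{(7)}$, and learn from their leaders the number $h\geq1$ of free movers with origin in $c^{(7)}$. If $h>s/\sigma$, promote $c$ and stop.

\smallskip
3: Collect the origins of these movers by \emph{waves}. \emph{Survey} the level-$j$ cells of $c^{(6)}$ one at a time. If a survey fails, promote $c$ and stop.

\smallskip
4: Compute $\Phi(c^{(4)})$. If it exceeds $s$, promote $c$. Otherwise settle $c$ as in Lemma~\ref{lem:settle}.
}}
\end{center}

Every participant that does not receive a target returns to its previous place before the slot ends. Messages name the cell on whose behalf they are sent. The procedure involves only agents parked in $c^{(7)}$ and free movers with origin there, so cells of one color do not interfere. Phase $J$ consists of the gathering and one further slot, described in Lemma~\ref{lem:root}. The lemmas below show that the slots are long enough when $C$ is large.

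\subsection{Waves and surveys}

A \emph{record} is an item of $O(1)$ fields. Waves let a leader communicate with its group. In a downward wave the leader gives each waiting child leader a common message, a range of ranks, and the records addressed to that child's group. All child leaders, itself included, then go to the posts of their child cells and do the same. At level $0$ the information is broadcast to the members. An upward wave retraces these steps, collects records, and restores the waiting positions.

\begin{lemma}[Waves]\label{lem:wave}
A wave in a group of $x$ movers in a cell of side $s$ has travel $O(\psi(x,s))$. It takes time $O(\kappa s)$, plus $O(x)$ rounds if it carries one record per member.
\end{lemma}
\begin{proof}
At most $\min\{x,(s/s_i)^d\}$ cells of level $i$ take part, so \eqref{eq:sum} bounds the travel. For the time, follow a chain of nested cells down to level $0$. The motion along it, with $O(1)$ rounds per level, takes time $O(\kappa s)$.

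The records of the largest child group stay with the leader. So the number of rounds spent on records at a cell of positive level is at most $b^d$ times the size of its second largest child group. This size is at most that of some child group off the chain. These groups are disjoint, so the total is $O(x)$. Level $0$ adds $O(x)$ rounds.
\end{proof}

Each parked mover stores its origin and one ball, specified in the next subsection. The record of a hole consists of its index and, if it is filled, the data stored by its occupant. A \emph{survey} of a cell either gives the leader the records of all holes in that cell, or reports failure. Let $m_c$ be the number of targets and origins in $c^{(7)}$.

\begin{lemma}[Surveys]\label{lem:survey}
In line 3, a cell $R$ can be surveyed with travel $O(\psi(m_c,s))$ in either of two ways.
\begin{enumerate}
\item The solo survey takes time $O(\kappa\Psi(s))$, moves no parked agent, and never fails.
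\item The team survey takes time $O(\kappa s)$. It fails only if $R$ has more than $h$ vacant targets or more than $s/\sigma$ holes.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{site} is a level-$0$ cell containing a target. An agent \emph{inspects} a site by calling from its post. All agents parked in the site reply at once, so $O(1)$ rounds reveal the records of its holes. Let $m\leq\min\{n,(s/\sigma)^d\}\leq\Psi(s)/\sigma$ be the number of sites in $R$. For (i), the leader inspects them along a tour of length $O(m^\theta s)$.

For (ii), let $u:=\lceil h^\theta\rceil\leq h$. Using waves, the leader summons $u$ of the $h$ free movers to the post of $R$. They form the first team. A team at the post of a cell $R'$ of side $s'$ acts as follows.

It takes the first $(b^d+1)h$ uninspected sites of $R'$, or all of them if there are fewer. It inspects them along the paths of Lemma~\ref{lem:split}. The members then return and announce which of these sites have an occupant. If no uninspected site remains in $R'$, this branch ends. Otherwise, if more than $h$ of the sites have no occupant, the branch fails. In the remaining case at least $b^du$ sites have an occupant, and each member fetches $b^d$ occupants. They form a new team of size $u$ for each child of $R'$ that has uninspected sites.

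A new team can compute its uninspected sites from $\Q$, $R$ and $h$, so its instructions have $O(1)$ fields. Each site is inspected at most once, before any occupant leaves it. The recursion ends by level $0$.

Suppose a team takes $m'$ sites. Then $m'\leq(s'/\sigma)^d$ and $(m')^\theta\in O(u)$. Each member therefore travels $O(s')$ and inspects $O(1+(m')^{1/d})\subseteq O(s'/\sigma)$ sites. The work of the team takes time $O(\kappa s')$, which sums to $O(\kappa s)$ along a branch.

Records are returned as follows. A team waits for one courier from each of its child teams. Members and couriers then announce the lengths of their lists of hole records. If there has been a failure, or if the total exceeds $s/\sigma$, one of them reports failure to the parent team. Otherwise the holder of a longest list becomes the courier, and the others transmit their lists to it simultaneously. Everyone but the courier goes home. The last courier reports to the leader.

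A transfer lasts as many rounds as the second longest list has records. Fix a branch. At each of its cells, one of the two longest lists did not come from the child on the branch. These lists are disjoint, and all are contained in the last list successfully merged on the branch. So the transfers along the branch take at most $s/\sigma$ rounds, and the time bound follows.

A team in a cell of side $s'$ accounts for travel $O(us')$, including return trips. A team with children uses up $(b^d+1)h$ sites, so there are at most $m/h$ teams besides the first. By \eqref{eq:sum}, the travel is
\[
O\big(us+u(m/h)^\theta s\big)\subseteq O\big((h+m)^\theta s\big).
\]
Finally, $h+m\leq\min\{m_c,2(s/\sigma)^d\}$.
\end{proof}

\subsection{Correctness of \alg}

We must show that a cell with $\Phi(c^{(4)})\leq s$ can settle cheaply, although earlier groups may have taken holes near it. Let $S\subseteq P$ be the origins of the parked movers. Between the slots of phase $j<J$ we maintain a family $\B$ of disjoint closed balls that covers $S$ and has the following properties. Initially $\B$ is empty.

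\smallskip
\noindent(I1) Each $B\in\B$ has $\rad(B)\leq\min\{s_j,g_S(B)\}$.

\noindent(I2) The movers with origin in $S\cap B$ are parked in $B$. Their origins and their targets admit a complete matching of cost $g_S(B)$.

\noindent(I3) Each $B\in\B$ is stored by a mover parked in $B$. Every stored ball is contained in a member of $\B$.
\smallskip

By (I1) and (I2), a parked mover with origin in $c^{(4)}$ is parked in $c^{(6)}$. So in line 4 the leader knows all origins and holes in $c^{(4)}$, and can compute $\Phi(c^{(4)})$. It also knows the members of $\B$ that meet $c^{(2)}$. They lie in $c^{(4)}$, and by (I3) they are the maximal reported balls that meet $c^{(2)}$.

\begin{lemma}[Settling]\label{lem:settle}
If $\Phi(c^{(4)})\leq s$ in line 4, the leader can send its group to distinct vacant targets in $c^{(2)}$, with travel $O(s)$ and in time $O(\kappa s)$. Properties (I1)--(I3) can be restored by changing only balls inside $c^{(2)}$.
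\end{lemma}
\begin{proof}
Let $X$ be the origins of the group and $A:=S\cup X$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:light}
g_A(B)\leq s\quad\text{for every ball }B\subseteq c^{(4)}.
\end{equation}
Call a ball $B$ \emph{finished} if $g_A(B)$ is attained by a matching that covers $A\cap B$. Add to $\B$ a ball of radius zero at each location of $X$ not yet covered. All balls now satisfy
\begin{equation}\label{eq:tight}
\rad(B)\leq g_A(B),
\end{equation}
and those that miss $X$ are finished by (I2).

\emph{Growing and merging.} Choose an unfinished ball. Enlarge it about its center until it first becomes finished or touches another ball. Then, as long as the current ball meets another, replace the two by the smallest ball containing both. Repeat until all balls are finished.

Growth preserves \eqref{eq:tight}. The radii at which new points enter the ball divide the growth into intervals closed on the left. On each interval, $g_A$ is a minimum of finitely many affine functions of the radius, one per matching. The slope of each is its number of uncovered origins. Thus being finished is a closed condition on each interval, so the stopping radius is well defined. While the ball is unfinished, every minimizing function has slope at least one. When a new point enters, $g_A$ does not decrease, by Lemma~\ref{lem:local}(i).

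Merging also preserves \eqref{eq:tight}. At the moment of touching, all balls have disjoint interiors. Each ball formed in the ensuing merges contains several of these, and its radius is at most the sum of their radii. Now apply Lemma~\ref{lem:local}(i) and (iv).

The current ball always contains a point of $c$. Whenever its radius is at most $2s$, it lies in $c^{(4)}$, so by \eqref{eq:light} and \eqref{eq:tight} its radius is at most $s$. Hence neither continuous growth nor a merge of two balls of radius at most $s$ can produce a radius above $s$. The process therefore stays in $c^{(2)}$, and the leader can compute it. It terminates, because each repetition either reduces the number of balls, or keeps that number and reduces the number of unfinished balls.

\emph{Choosing targets.} Let $B$ be a final ball that meets $X$, and let $B_i$ be the old balls inside it. All other old balls are disjoint from $B$. Let $M$ be the union of the matchings given by (I2) for the $B_i$; the leader can recompute them as optimal matchings. Then $M$ covers exactly $S\cap B$ and the filled holes of $B$, and
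\begin{equation}\label{eq:old}
\|M\|=\sum_i g_S(B_i)\leq g_S(B)\leq g_A(B).
\end{equation}
Let $M'$ be a matching in $B$ that covers $A\cap B$ at cost $g_A(B)$. In the symmetric difference of $M$ and $M'$, each origin in $X\cap B$ starts an alternating path that ends at a vacant hole of $B$. These paths are disjoint. Send each mover to the end of its path, and let it store $B$. The sum of these displacements is at most $\|M\|+\|M'\|\leq2g_A(B)$.

Exchange the edges of $M$ and $M'$ along the paths. From $M$ we obtain a complete matching $N$ between $A\cap B$ and the holes of $B$ that are now filled. From $M'$ we obtain a matching $N'$ in $B$ whose origins are exactly $S\cap B$. By \eqref{eq:old}, $\|N'\|\geq g_S(B)\geq\|M\|$. Since $\|N\|+\|N'\|=\|M\|+\|M'\|$, we get $\|N\|\leq g_A(B)$. The reverse inequality holds by definition. This proves (I2) with $A$ in place of $S$, and (I1) and (I3) hold by construction.

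The final balls that meet $X$ are disjoint subsets of $c^{(4)}$, so the displacements total at most $2s$. Also $|X|\leq s/\sigma$, so returning from the level-$0$ posts to the origins costs $O(s)$. This is the travel claimed for the moves to the targets. The orders are delivered by one downward wave in time $O(\kappa s)$; its travel is counted separately, with the other waves of $c$.
\end{proof}

\begin{lemma}[Last phase]\label{lem:root}
Suppose the root is active, and let $D_0$ be the travel before its slot. The assignment can be completed with further travel at most $W+D_0+O(n^\theta\ell)$. This takes time $O(\kappa\Psi(\ell))$ in the solo version, where no parked agent moves, and time $O(\kappa\ell)$ in the team version.
\end{lemma}
\begin{proof}
In the solo version the leader collects the origins of all free movers and inspects all sites. It matches these origins optimally to the vacant targets, and delivers the result by a wave. This costs travel $O(n^\theta\ell)$ and time $O(\kappa\Psi(\ell))$, because $n\leq\Psi(\ell)/\sigma$. By Lemma~\ref{lem:complete}, the matching costs at most $W+D_0$.

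In the team version, let $h$ be the number of free movers, which is also the number of vacant targets. Run the recursion of the team survey on the root, collecting no records and only spreading an alarm. No branch fails. The condition $h\leq s/\sigma$ was not used for the time bound or for the travel bound $O((h+m)^\theta s)$. So all parked agents are alerted in time $O(\kappa\ell)$ with travel $O(n^\theta\ell)$. A wave alerts and ranks the free movers.

Let $u:=\lceil n^\theta\rceil$ and $p:=\lceil n^{1/d}\rceil$. At an agreed time, the free movers of rank at most $u$ and the occupants of the first $u$ targets go to the corner $0$ as couriers. At most $\min\{h,u\}$ of these targets are vacant, so there are between $u$ and $2u$ couriers. Every other agent goes to the nearest point of $\{0,\ell/p,\dots,\ell\}^d$.

The couriers divide these $O(n)$ lattice points by Lemma~\ref{lem:split} and count the agents standing at each. They return to the corner and broadcast their counts simultaneously. Each then computes the same optimal assignment of all $n$ agents from their present positions, ordering agents at one point by UID. The couriers divide the orders by Lemma~\ref{lem:split}, deliver them, and return. Each has traveled $O(\ell)$ and used $O(n^{1/d})\subseteq O(\ell/\sigma)$ rounds.

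The travel in this slot so far is $O(n^\theta\ell)$. By the triangle inequality, the computed assignment costs at most $W+D_0+O(n^\theta\ell)$. All agents now execute it, in time $O(\ell)$.
\end{proof}

\begin{theorem}[Correctness of \alg]
In the model of Section~\ref{sec:model}, both versions solve the target assignment problem. The solo version is monotonic.
\end{theorem}
\begin{proof}
The initialization and Lemma~\ref{lem:settle} send agents only to distinct vacant targets. If a mover is still free after phase $J-1$, Lemma~\ref{lem:root} applies. Once no cell is active, nobody moves. In the solo version an agent touches a vacant target only to park on it, and then never moves again.
\end{proof}

\subsection{Time complexity for \alg}

We first bound $\Phi$, and then show that every promotion is justified by it.

\begin{lemma}[Cost of initialization]\label{lem:init}
The travel during initialization, plus $\sigma|P|$, is in $O(\min\{W,n\sigma\})\subseteq O(\Psi(L))$. Moreover, $\Phi(K)\in O(W)$ for every bounded set $K$.
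\end{lemma}
\begin{proof}
Let $\gamma_i$ be the sum of the minimum values over all cubes of the $i$th grid. Leaving every agent uncovered shows that $\gamma_i\leq2n\sigma$. Lemmas~\ref{lem:complete} and~\ref{lem:local} give $\gamma_i\leq W+\sum_{i'<i}\gamma_{i'}$. As there are $2^d$ grids, $\sum_i\gamma_i\in O(\min\{W,n\sigma\})$.

In at least one grid, a given point is at distance at least $\sigma$ from the complement of its cube. Each mover is therefore charged at least $\sigma$, and $\sum_i\gamma_i$ bounds the travel plus $\sigma|P|$. Also $\min\{W,n\sigma\}\leq\min\{\Psi(W),\Psi(\ell)\}=\Psi(L)$. Finally, $W(P,H)\in O(W)$ by Lemma~\ref{lem:complete}, and $\Phi\leq W(P,H)+2\sigma|P|$.
\end{proof}

\begin{lemma}[Promotion]\label{lem:promote}
A promoted cell $c$ of side $s$ satisfies $\Phi(c^{(9)})\geq s/2$.
\end{lemma}
\begin{proof}
We use induction on the level. If $c$ is promoted in line 1, it has at least $b^d/(2\cdot19^d)$ promoted children of one color. Their enlarged cubes are disjoint and lie in $c^{(9)}$. Since $b^{d-1}\geq2\cdot19^d$,
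\[
\Phi(c^{(9)})\geq\frac{b^d}{2\cdot19^d}\cdot\frac{s}{2b}\geq\frac s2.
\]
The claim is immediate for promotion in line 2 or line 4, and when a surveyed cell has more than $s/\sigma$ holes.

In the remaining case $c^{(6)}$ has more than $h$ vacant targets. Let $\phi(x):=\max\{0,s-\dist(x,c^{(6)})\}$. This function is $1$-Lipschitz and vanishes outside $c^{(7)}$. Its sum over the vacant targets exceeds its sum over the origins of free movers by at least $(h+1)s-hs=s$.

By (I2), the sums of $\phi$ over $S$ and over the filled holes differ by at most $\sum_Bg_S(B)$, where $B$ ranges over the balls of $\B$ that meet $c^{(7)}$. These balls are disjoint and lie in $c^{(9)}$, so this quantity is at most $G(c^{(9)})$. Lemma~\ref{lem:local}(iii) now gives
\[
s-G(c^{(9)})\leq\sum_H\phi-\sum_P\phi\leq G(c^{(9)}),
\]
and the claim follows.
\end{proof}

\begin{lemma}[Counting active cells]\label{lem:count}
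Let $N_j$ be the number of active cells of level $j$.
\begin{enumerate}
\item $N_j\leq CW/s_j$ and $N_j\leq\min\{n,(CL/s_j)^d\}$. In particular, every active cell has side $O(L)$.
\item A cell of side $s$ that settles contains $O(s/s_i)$ active cells of level $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:promote} one color at a time. For any bounded $K$, at most $2\cdot19^d\,\Phi(K)/s_i$ promoted cells $e$ of level $i$ have $e^{(9)}\subseteq K$. Also, $K$ contains at most $\Phi(K)/\sigma$ origins. Every active cell has a promoted child or, at level $0$, contains an origin.

Taking $K$ large and using Lemma~\ref{lem:init} gives $N_j\leq CW/s_j$. As $N_j$ is an integer, $N_j\leq N_j^d\leq(CW/s_j)^d$. Together with $N_j\leq n$ and $N_j\leq(b\ell/s_j)^d$, this proves (i).

For (ii), let $c$ be the cell and take $K=c^{(4)}$. Then $\Phi(K)\leq s$, and $e^{(9)}\subseteq K$ for every cell $e\subsetneq c$.
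\end{proof}

\begin{theorem}[Time complexity for \alg]\label{thm:time}
In the model of Section~\ref{sec:model}, with $d\geq2$, for every target set and every initial configuration,
\[
T\in\begin{cases}
O(\kappa\,(L+\sigma)/v)&\text{in the team version},\\
O(\kappa\,(\Psi(L)+\sigma)/v)&\text{in the solo version}.
\end{cases}
\]
Suppose in addition that $\ell\geq rn^{1/d}$, $n\geq C_0$ and $w\geq C_0r$. Over instances with $W\leq w$, the worst-case time of the team version is $\Theta(L_w/v)$, which is order-optimal among all algorithms. That of the solo version is $\Theta(\Psi(L_w)/v)$, which is order-optimal among monotonic algorithms.
\end{theorem}
\begin{proof}
The initialization takes time $O(\kappa\sigma)$. Each phase has $O(1)$ slots, and slot lengths grow by a factor at least $b$ from one phase to the next. By Lemma~\ref{lem:count}(i), the last phase with an active cell has $s_j\in O(L)$. Summing gives the upper bounds. Under the additional assumptions $\kappa\in O(1)$ and $\sigma\leq L_w$, so they match Theorem~\ref{thm:lower}.
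\end{proof}

\begin{remark}[Comparison with \etspa]
For every $\ell$, sparse or not, the solo bound is in $O(n^\theta\ell/v+n\,t_{max})$, which is the bound of \cite{SB07}. The team bound is in $O(\ell/v+n^{1/d}t_{max})$. For fixed $r$ and $v$, and $\ell$ a constant multiple of $rn^{1/d}$, the bound of \cite{SB07} is $O(n)$. The team version then takes time $O(n^{1/d})$, and both versions take constant time when $W\in O(r)$.
\end{remark}

\subsection{Travel complexity for \alg}

The same target may be inspected in many phases, and bounding each phase separately would lose a logarithmic factor. Line 1 of the procedure prevents this loss. Let $\F$ be the family of active cells of level less than $J$ that reach line 2.

\begin{lemma}[Packing]\label{lem:pack}
Every subfamily $\F'\subseteq\F$ satisfies
\[
\sum_{c\in\F'}\vol(c)\leq C\vol\Big(\bigcup_{c\in\F'}c\Big)\in O(L^d).
\]
\end{lemma}
\begin{proof}
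The maximal cells of $\F'$ are disjoint. For the inequality it thus suffices to show that the members of $\F$ inside a given $R\in\F$ have total volume $O(\vol(R))$.

First consider those that lie in a settling cell contained in $R$. By Lemma~\ref{lem:count}(ii), the active cells inside a settling cell of side $s$ have total volume $O(\sum_{s_i\leq s}s\,s_i^{d-1})=O(s^d)$. The maximal settling cells in $R$ are disjoint, so these members contribute $O(\vol(R))$.

Each remaining member $c$ is promoted, and so are all its ancestors up to $R$. Let $E_c$ be $c$ with its promoted children removed. Since $c$ reached line 2, $\vol(E_c)\geq\vol(c)/2$. If $e\subsetneq c$ are two such members, then $e$ lies in a promoted child of $c$. Hence the sets $E_c$ are disjoint, and these members contribute at most $2\vol(R)$.

Finally, the union of all active cells has volume at most $(b\ell)^d$. Its volume is also at most $\sum_jN_js_j^d$, which is $O(W^d)$ by Lemma~\ref{lem:count}(i).
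\end{proof}

\begin{theorem}[Travel complexity for \alg]\label{thm:travel}
In the model of Section~\ref{sec:model}, with $d\geq2$, both versions satisfy
\[
D\leq W+O(\Psi(L))\leq W+O\big(n^{(d-1)/d}\min\{\ell,W\}\big)
\]
for every target set and every initial configuration. If in addition $\ell\geq rn^{1/d}$, $n\geq C_0$ and $w\geq C_0r$, then the worst case of $D-W$ over instances with $W\leq w$ is $\Theta(\Psi(L_w))$, which is order-optimal among all algorithms.
\end{theorem}
\begin{proof}
The initialization and the gathering in phase $0$ cost $O(\Psi(L))$ by Lemma~\ref{lem:init}. The later gatherings cost $O(\sum_jN_js_j)$, which is $O(\Psi(L))$ by Lemma~\ref{lem:count}(i) and \eqref{eq:sum}.

A cell promoted in line 1 causes no further travel. A cell $c\in\F$ of side $s_c$ uses $O(1)$ trips of its leader, $O(1)$ waves and surveys, and possibly the moves to targets in Lemma~\ref{lem:settle}. It therefore causes travel $O(\psi(m_c,s_c))$. By Lemma~\ref{lem:pack},
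\begin{equation}\label{eq:first}
\sum_{c\in\F}s_c^d/\sigma^{d-1}\in O(L^d/\sigma^{d-1}).
\end{equation}

To sum the other term of $\psi$, we follow the usual proof of Kolmogorov's inequality for maximal functions. For $\lambda>0$ let $\F_\lambda:=\{c\in\F:m_c>\lambda\vol(c)\}$. Choosing greedily by decreasing size, select disjoint cubes $c^{(7)}$ with $c\in\F_\lambda$ whose concentric triples cover all such cubes. The selected cubes contain at most $2n$ targets and origins in total. Hence the union of $\F_\lambda$ has volume at most $45^d\cdot2n/\lambda$. Lemma~\ref{lem:pack} then gives
\[
\sum_{c\in\F_\lambda}\vol(c)\leq C\min\{L^d,n/\lambda\}.
\]
Since $m_c^\theta s_c=\vol(c)\,(m_c/\vol(c))^\theta$ and $0<\theta<1$,
\begin{align}
\sum_{c\in\F}m_c^\theta s_c
&\leq C\int_0^\infty\theta\lambda^{\theta-1}\min\{L^d,n/\lambda\}\,d\lambda\notag\\
&\in O(n^\theta L).\label{eq:second}
\end{align}

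By \eqref{eq:first} and \eqref{eq:second}, the cells of $\F$ cause travel $O(\psi(n,L))\subseteq O(\Psi(L))$. Thus the travel before the root's slot is $D_0\in O(\Psi(L))$. If the root is inactive, we are done. Otherwise $\ell\in O(L)$ by Lemma~\ref{lem:count}(i), so $n^\theta\ell=\Psi(\ell)\in O(\Psi(L))$, and Lemma~\ref{lem:root} gives the upper bound. Optimality follows from Theorem~\ref{thm:lower}(ii).
\end{proof}

\begin{remark}[Competitive ratio]
Theorem~\ref{thm:travel} gives $D\in O(n^\theta W)$ on every instance. In sparse environments no algorithm, even a randomized one, has a ratio of smaller order: take $w=\ell$ in Theorem~\ref{thm:lower}. On the other hand, $D/W\to1$ along any sequence of instances with $W/(n^\theta\ell)\to\infty$.
\end{remark}

\section{Conclusions}

For agents with a common clock in a sparse environment of dimension $d\geq2$, and for $n$ and $L/r$ above a constant, we have found the optimal worst-case orders of completion time and excess travel in terms of the optimal assignment cost. One algorithm attains both. Requiring monotonicity multiplies the time by $\Theta(\min\{n^{1/d},L/r\}^{d-1})$ and leaves the order of the excess travel unchanged.

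Several questions remain. Our upper bounds hold in dense environments, but we do not claim that they are optimal there. The case $d=1$ is not covered, because \eqref{eq:sum} fails. The constants are large, and we have not tried to reduce them. Finally, we do not know whether the same bounds can be attained without a common clock, or when each agent knows only some of the targets.

\end{document}
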